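# Translational-rotational invariant dictionaries that are optimal for unseen images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbieri, Cabrelli, Hernández and Molter construct $\kappa$ generators whose translates and rotates best approximate a given dataset of $m$ images. We prove that, after a correction at one frequency, the same generators are optimal for images outside the dataset. For invariant Gaussian images this optimality is exact: no learning rule has a smaller worst-case expected error, even if it knows the eigenvalues of the covariance. When $m/\kappa$ exceeds an absolute constant, we determine the excess error up to absolute factors, by an explicit formula that requires no spectral gap. In particular, on the order of $\kappa/\varepsilon^2$ images are necessary and sufficient for relative accuracy $\varepsilon$, whatever the size of the images and of the lattice. We also give a bound for non-Gaussian images.

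## 1. Introduction

This work studies how well an invariant dictionary computed from a dataset approximates new images. Given $m$ square images, the main theorem of [1] finds $\kappa$ generators whose lattice translates and 90 degree rotates minimize the quadratic error on those images. It gives no information on any other image: if $m=\kappa$, the data themselves are generators with zero error.

We keep the dictionaries of [1] and, apart from a necessary correction (Remark 3.3), its algorithm. We strengthen the conclusion in three ways, for independent images with a common law.

- For invariant Gaussian laws, the algorithm is exactly minimax for the error on a new image, for every $m\ge\kappa$.
- For each such law and $m\ge C_0\kappa$, its excess over the best possible dictionary is given by formula (5.1), up to absolute factors.
- Under a fourth moment condition alone, the relative excess is $O(\sqrt{\kappa/m})$, apart from an exponentially small additive term.

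Optimal invariant spaces were introduced in [4] and studied further in [2, 3, 5, 6], always for the error on the given data. The error on new data has been studied for ordinary principal component analysis, which is the case of the trivial group. The closest results are the upper bounds of Blanchard, Bousquet and Zwald [7] and of Reiß and Wahl [8], and the lower bounds of Wahl [9]. As far as we know, these have been matched only for special spectra, so that our first two results are new even without symmetries. For Gaussian data and the trivial group, the worst-case relative rate follows in probability from the sketching results of [11].

We borrow the decomposition (4.1) from [8], the use of a Haar prior and of differentiation along rotations from [9], and the weighting of the covariance by eigenvalue distances from [8, 10]. The new ingredient is an ordering property of sample eigenvectors, which we deduce from the eigenvector moment flow of Bourgade and Yau [12]. It gives exact optimality, and it lets us compare problems of different ranks and dimensions.

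Section 2 states the problem, and Section 3 splits it into fibers by Fourier analysis. Section 4 treats a single fiber. Section 5 contains the main theorem and the algorithm, and Section 6 evaluates the error formula in some examples. The letters $c,C,C_0$ denote positive absolute constants, which we do not optimize. The symbols $\lesssim$ and $\asymp$ hide only such constants.

## 2. The invariant learning problem

### 2.1 Translations and rotations

Let $p,q$ be odd and $d=pq$. Images are elements of $\ell_2(\mathbb Z_d^2)$. Put $\Lambda=q\mathbb Z_d^2$, $r(n_1,n_2)=(-n_2,n_1)$, and
$$T(\lambda)f(n)=f(n-\lambda),\qquad Rf(n)=f(rn).$$
The operators $T(\lambda)R^g$, with $\lambda\in\Lambda$ and $g\in\mathbb Z_4$, represent a group $\Gamma$ of order $4p^2$.

**Definition 2.1.** For generators $\Psi=\{\psi_j\}_{j=1}^\kappa$, the space $S(\Psi)$ is the span of all $T(\lambda)R^g\psi_j$, and $\mathbb P_{S(\Psi)}$ is the orthogonal projection onto it.

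### 2.2 Approximation of a new image

For a dataset $f_1,\dots,f_m$, the problem of [1] is to minimize
$$\sum_{i=1}^m\|f_i-\mathbb P_{S(\Psi)}f_i\|^2. \tag{2.1}$$
If the $f_i$ are independent copies of a random image $f$, the error on a new image and its best possible value are
$$\mathscr R(\Psi)=\mathbb E_f\|f-\mathbb P_{S(\Psi)}f\|^2,\qquad \mathscr R^*=\min_\Psi\mathscr R(\Psi).$$
A *learning rule* is a measurable, possibly randomized, map from datasets to families of $\kappa$ generators. We want a rule that makes $\mathbb E\mathscr R$ as small as possible.

**Definition 2.2.** A law is *invariant Gaussian* if it is a centered Gaussian law, either real or circular complex, whose covariance is invertible and commutes with $\Gamma$.

## 3. Fourier analysis of the problem

### 3.1 An adapted unitary map

Let $\widehat f(\xi)=\sum_nf(n)e^{-2\pi\mathrm i\,n\cdot\xi/d}$ and $L=p\mathbb Z_d^2$. As in [1], put
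$$\Omega_0=\{1,\dots,\tfrac{p-1}2\}\times\{0,\dots,\tfrac{p-1}2\}.$$
We use two kinds of *fibers* $\nu$, each with a space $H_\nu$ and a weight $w_\nu$.

For $\omega\in\Omega_0$, set $H_\omega=\ell_2(L)$, $w_\omega=4$, and
$$\mathcal T[f](\omega)^g=\Big\{\tfrac1d\,\widehat f(r^g(\omega+\ell))\Big\}_{\ell\in L},\qquad g=0,1,2,3.$$
For $\zeta\in\{\pm1,\pm\mathrm i\}$, set $H_\zeta=\{u\in\ell_2(L):u\circ r=\zeta u\}$, $w_\zeta=1$, and
$$\mathcal T[f](\zeta)^0=\Big\{\tfrac1{4d}\sum_{g=0}^3\zeta^{-g}\widehat f(r^g\ell)\Big\}_{\ell\in L}.$$

**Lemma 3.1.** *The map $\mathcal T$ is unitary onto $\bigoplus_\nu H_\nu^{w_\nu}$, and*
$$\mathcal T[T(\lambda)R^hf](\omega)^g=e^{-2\pi\mathrm i\,\lambda\cdot r^g\omega/d}\,\mathcal T[f](\omega)^{g+h},\qquad 
\mathcal T[T(\lambda)R^hf](\zeta)^0=\zeta^h\,\mathcal T[f](\zeta)^0.$$

*Proof.* The sets $L$ and $r^g(\omega+L)$ partition $\mathbb Z_d^2$. The four vectors $\mathcal T[f](\zeta)^0$ are the orthogonal components of $d^{-1}\widehat f|_L$ in the spaces $H_\zeta$. Plancherel's identity then gives unitarity. The formulas hold because $\widehat{Rf}=\widehat f\circ r$ and $L$ annihilates $\Lambda$. $\square$

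### 3.2 Invariant spaces and invariant laws

**Theorem 3.2.** *Let $\mathcal P_\nu$ be the projection onto $W_\nu=\operatorname{span}\{\mathcal T[\psi_j](\nu)^h\}_{j,h}$. Then*
$$\mathcal T[\mathbb P_{S(\Psi)}f](\nu)^g=\mathcal P_\nu\mathcal T[f](\nu)^g.$$
*Conversely, every family of subspaces $W_\nu\subset H_\nu$ with $\dim W_\nu\le w_\nu\kappa$ arises from $\kappa$ generators whose orbits form a Parseval frame of their span.*

*Proof.* Consider the frame operator
$$\mathcal Sf=\sum_{\lambda,h,j}\langle f,T(\lambda)R^h\psi_j\rangle\,T(\lambda)R^h\psi_j,$$
whose range is $S(\Psi)$. Lemma 3.1 and the orthogonality of the characters of $\Lambda$ and of $\mathbb Z_4$ give
$$\mathcal T[\mathcal Sf](\nu)^g=\frac{4p^2}{w_\nu}\sum_{j=1}^\kappa\sum_{h=0}^{w_\nu-1}\big\langle\mathcal T[f](\nu)^g,\mathcal T[\psi_j](\nu)^h\big\rangle\,\mathcal T[\psi_j](\nu)^h.$$
This proves the first statement. For the second, let the vectors $\mathcal T[\psi_j](\nu)^h$ be an orthonormal basis of $W_\nu$, padded with zeros and multiplied by $\sqrt{w_\nu}/(2p)$. Then $\mathcal S=\mathbb P_{S(\Psi)}$. $\square$

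**Remark 3.3.** The construction in [1] treats the four fibers $\zeta$ as one, and allows there any subspace of $\ell_2(L)$ of dimension $4\kappa$. This allows too much. For $\kappa=1$ and two orthonormal images fixed by $\Gamma$, that reduced problem has value $0$, while the minimum of (2.1) is $1$.

For a random image, write $x_\nu^g=\mathcal T[f](\nu)^g$ and
$$A_\nu=\frac1{w_\nu}\sum_gx_\nu^g(x_\nu^g)^*,\qquad \Sigma_\nu=\mathbb EA_\nu.$$
Let $\widehat\Sigma_\nu$ be the average of $A_\nu$ over the dataset. Theorem 3.2 gives
$$\mathscr R(\Psi)=\sum_\nu w_\nu\operatorname{tr}\Sigma_\nu(I-\mathcal P_\nu). \tag{3.1}$$
The same expression with $m\widehat\Sigma_\nu$ in place of $\Sigma_\nu$ equals (2.1).

**Lemma 3.4.** *For an invariant Gaussian law, the data in the fiber $\nu$ are equivalent to $w_\nu m$ independent real or circular Gaussian vectors, with covariance $\Sigma_\nu$ and sample covariance $\widehat\Sigma_\nu$. Different fibers are independent, except that for real images the fibers $\pm\mathrm i$ are conjugate up to sign.*

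*Proof.* By invariance and Lemma 3.1, distinct components $x_\nu^g$ are uncorrelated, and each has covariance $\Sigma_\nu$. This settles the circular case.

A real image is characterized by $x_\omega^{g+2}=\overline{x_\omega^g}$ and $x_{\bar\zeta}^0=\zeta^2\overline{x_\zeta^0}$. Hence $x_{\pm1}^0$ are real and $x_{\mathrm i}^0$ is circular. Also, $x_\omega^0,x_\omega^1$ are independent circular vectors with real covariance. Their real and imaginary parts, multiplied by $\sqrt2$, are the four required real vectors. $\square$

## 4. Principal subspaces in a single fiber

Let $X$ be an $n\times N$ matrix with independent centered Gaussian columns of covariance
$$\Sigma=\operatorname{diag}(t_1,\dots,t_n),\qquad t_1\ge\dots\ge t_n>0.$$
Its density is proportional to $\exp(-\frac\beta2\operatorname{tr}\Sigma^{-1}XX^*)$, with $\beta=1$ in the real case and $\beta=2$ in the circular case. For $\beta=1$, "unitary" means orthogonal.

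For $0\le h\le\min(n,N)$, let $P_h$ project onto the first $h$ eigenvectors of $\widehat\Sigma=XX^*/N$. Put
$$\tau_h=\sum_{j>h}t_j,\qquad e_h=\mathbb E\operatorname{tr}\Sigma(I-P_h)-\tau_h.$$
Since $\operatorname{tr}P_h=h$, for every real $x$ we have
$$e_h=\mathbb E\Big[\sum_{i\le h}(t_i-x)(I-P_h)_{ii}+\sum_{j>h}(x-t_j)(P_h)_{jj}\Big]. \tag{4.1}$$
We fix $1\le k<n$ with $k\le N$, and write $\pi_l=\mathbb E(P_k)_{ll}$ and $\bar\pi_l=1-\pi_l$.

### 4.1 An ordering property

**Lemma 4.1.** *Let $a,b,v\in\mathbb R^n$ be nonincreasing. Let $U$ be a unitary matrix with density proportional to $\exp\sum_{l,j}b_la_j|U_{lj}|^2$ with respect to Haar measure. Then both*
$$j\mapsto\mathbb E\sum_lv_l|U_{lj}|^2\qquad\text{and}\qquad l\mapsto\mathbb E\sum_jv_j|U_{lj}|^2$$
*are nonincreasing.*

*Proof.* By transposition it suffices to prove the first claim. By continuity we may take $b$ strictly decreasing.

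Run a symmetric or Hermitian matrix Brownian motion from $\operatorname{diag}(b)$. We use the one-particle case of [12, Theorems 2.3 and 3.1]. The eigenvalues $\theta_1(s)>\dots>\theta_n(s)$ never collide. For a fixed vector $u$, let $y_j(s)$ be the expectation of $|\langle u,u_j(s)\rangle|^2$ given the eigenvalue paths, where $u_j(s)$ are the eigenvectors. Then, in a suitable time unit,
$$\dot y_j=\sum_{l\ne j}c_{jl}(y_l-y_j),\qquad c_{jl}=(\theta_j-\theta_l)^{-2}.$$
By linearity, we may instead let $y_j$ be the conditional expectation of $u_j^*\operatorname{diag}(v)u_j$, so that $y(0)=v$.

The differences $z_j=y_j-y_{j+1}$ solve a linear system. In it, the coefficient of $z_h$ in $\dot z_j$ is
$$\sum_{l\le h}(c_{jl}-c_{j+1,l})\quad(h<j),\qquad\qquad \sum_{l>h}(c_{j+1,l}-c_{jl})\quad(h>j).$$
These off-diagonal coefficients are nonnegative, so $z\ge0$ at all times.

At a suitable fixed time, the matrix $H$ of the process has density proportional to $\exp(-\frac12\operatorname{tr}(H-\operatorname{diag}b)^2)$. Given that its eigenvalues are $a$, its eigenvector matrix has the law in the statement, up to phases. This proves the claim for almost every ordered $a$, and hence for all of them by continuity. $\square$

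Call $J=\{h'+1,\dots,h''\}$ a *segment* if $h'\le k\le h''$. Define $\pi_l^J$ in the same way as $\pi_l$, but using only the rows in $J$ and the rank $k-h'$.

**Lemma 4.2.**

*i) The sequence $\pi_l$ is nonincreasing, and $h\mapsto e_h+\tau_h$ is convex.*

*ii) Let $M=\operatorname{diag}(v)$ with $v$ nonincreasing, and let $J$ be a segment. Let $O$ be independent of $X$, Haar unitary on the coordinates in $J$, and the identity on the others. If $P'$ is a real or complex orthogonal projection of rank $k$, computed from $OX$ and independent randomness, then*
$$\mathbb E\operatorname{tr}(OMO^*P')\le\sum_{l\le h'}v_l+\sum_{l\in J}v_l\pi_l^J. \tag{4.2}$$
*If $P'(OX)=OP'(X)O^*$, the left side equals $\sum_lv_l\,\mathbb EP'(X)_{ll}$.*

*Proof.* Let $Y=OX$, and diagonalize $Y_JY_J^*=U\operatorname{diag}(a)U^*$ with $a$ nonincreasing. By Bayes' formula, given $Y$, the matrix $O_J^*U$ has the law of Lemma 4.1 with $b_l=-\beta/(2t_l)$.

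If $J=\{1,\dots,n\}$, the columns of $O^*U$ are the ordered eigenvectors of $\widehat\Sigma$. The two claims of Lemma 4.1 then give i).

For ii), sign symmetry shows that the $J$ block of $\mathbb E[OMO^*\mid Y]$ is diagonal in the basis $U$. By Lemma 4.1 its diagonal entries are nonincreasing, and they lie in $[v_{h''},v_{h'+1}]$. By Ky Fan's maximum principle, the best $P'$ therefore projects onto the first $h'$ coordinates together with the first $k-h'$ columns of $U$. This choice gives the right side of (4.2). $\square$

### 4.2 The order of the excess error

Put $\mu=t_{k+1}$ and $\gamma_l=|t_l-\mu|$. Let $\delta$ be the unique positive solution of
$$\sum_{l=1}^n\frac{t_l}{\gamma_l+\delta}=\frac{N\delta}{\mu+\delta}. \tag{4.3}$$

**Theorem 4.3.** *If $N\ge C_0k$, then*
$$e_k\asymp\mathscr B:=\frac1N\sum_{i\le k<j}\frac{(t_i-t_j)(t_i+\delta)\,t_j}{(t_i-t_j+\delta)^2}.$$
*The lower bound holds for every $N\ge k$.*

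Both sides are continuous in the $t_l$, so we may assume that these are distinct. Write $\sigma=\mu+\delta$ and $D_l=\gamma_l+\delta$. We shall often use
$$\sigma^2\le3N\delta^2,\qquad \sum_{l:\,\gamma_l\le x}t_l\le(x+\delta)\frac{N\delta}\sigma,\qquad \frac{t_i+\delta}{D_i}\le\frac\sigma\delta\quad(i\le k). \tag{4.4}$$
The first inequality holds because the term $l=k+1$ of (4.3) gives $\mu\sigma\le N\delta^2$. The other two are immediate.

**Lemma 4.4.** *There is a random variable $\Delta\ge\delta$ with the following properties.*

*a) On the coordinates with $\gamma_l\le2\sigma$, we have $\widehat\Sigma\preceq\operatorname{diag}(t_l+\gamma_l/2+\Delta)$.*

*b) Either $\Delta\ge\mu$, or $\widehat\Sigma\succeq\operatorname{diag}(t_l-\gamma_l/2-\Delta)$.*

*c) We have $\|\Delta\|_{L^4}\lesssim\delta$, and $\|(\Delta-AD)_+\|_{L^2}\lesssim\sigma^2/(NAD)$ for all $D\ge\delta$ and $A\ge C$.*

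*Proof.* Let $\Delta$ be the least number $\ge\delta$ satisfying a) and b). By [13], for $z\ge1$ a Gaussian sample covariance satisfies
$$\|\widehat\Sigma'-\Sigma'\|\lesssim\sqrt{\frac{\|\Sigma'\|\operatorname{tr}\Sigma'}N}+\frac{\operatorname{tr}\Sigma'}N+\|\Sigma'\|\Big(\sqrt{\frac zN}+\frac zN\Big)$$
with probability at least $1-e^{-z}$. The circular case follows by taking real and imaginary parts.

Apply this to the rescaled vectors with covariance $\Sigma'=\operatorname{diag}(t_l/(\gamma_l+x))$, where $x\ge\delta$. Use the coordinates in a), and also, if $x\le\mu$, all coordinates. In both cases (4.3) and (4.4) give
$$\|\Sigma'\|\le3\sigma/x,\qquad \operatorname{tr}\Sigma'\le\min(N\delta/\sigma,\,3N\delta/x).$$
For $x=C\delta+C\sigma(\sqrt{z/N}+z/N)$, the deviations are therefore at most $1/2$ with probability at least $1-2e^{-z}$. On this event $\Delta\le x$. Thus
$$\|(\Delta-C\delta)_+\|_{L^4}\lesssim\sigma/\sqrt N\lesssim\delta.$$
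Finally, $(\Delta-AD)_+\le(\Delta-C\delta)_+^2/(2AD)$ whenever $A\ge2C$. $\square$

**Lemma 4.5.** *For every $i$,*
$$\sum_{l\ne i}t_it_l\frac{\pi_i-\pi_l}{t_i-t_l}\le N\,\mathbb E\big((\widehat\Sigma-t_i)P_k\big)_{ii}=N\,\mathbb E\big((t_i-\widehat\Sigma)(I-P_k)\big)_{ii},$$
*and all terms on the left are nonnegative.*

*Proof.* Write $P=P_k$, and let $O_s$ be the rotation by the angle $s$ in the coordinates $i,l$. We have $O_s(\mathbb EP)O_s^*=\mathbb EP(O_sX)$. Move the rotation onto the density and differentiate the $(i,l)$ entry at $s=0$. This gives
$$\pi_i-\pi_l=\beta N\Big(\frac1{t_l}-\frac1{t_i}\Big)\mathbb E[\operatorname{Re}\widehat\Sigma_{il}\operatorname{Re}P_{il}]=N\,\frac{t_i-t_l}{t_it_l}\,\mathbb E\operatorname{Re}(\widehat\Sigma_{il}P_{li}).$$
For $\beta=2$, the last step uses invariance under a change of phase of row $i$.

The left side of the lemma thus equals $N\,\mathbb E[(\widehat\Sigma P)_{ii}-\widehat\Sigma_{ii}P_{ii}]$. Its terms are nonnegative by Lemma 4.2. It remains to show that $\mathbb E[\widehat\Sigma_{ii}P_{ii}]\ge t_i\pi_i$.

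Multiply row $i$ by $e^{s/2}$. The product of the $k$ largest eigenvalues of $X^*X$ is the maximum of $\det(V^*X^*XV)$ over $N\times k$ isometries $V$. Each of these determinants has the form $a+be^s$ with $a,b\ge0$, so the product is log-convex in $s$. Its logarithmic derivative is $P_{ii}$, which is therefore nondecreasing in the length of row $i$. That length is independent of the direction of the row and of the other rows. Chebyshev's association inequality finishes the proof. $\square$

### 4.3 Proof of the lower bound

By (4.1), $e_k=\sum_{i\le k}\gamma_i\bar\pi_i+\sum_{j>k}\gamma_j\pi_j$. Note that $t_i-t_j=\gamma_i+\gamma_j$ when $i\le k<j$. We treat two classes of terms of $\mathscr B$.

**Terms with $\gamma_j\le\gamma_i$.** Fix $x>0$, and put
$$I_x=\{i\le k:\gamma_i>x\},\qquad J=\{1,\dots,k\}\cup\{j>k:\gamma_j\le2x\},\qquad s_x=\sum_{j\in J,\,j>k}t_j\ge\mu.$$
We claim that
$$\sum_{i\in I_x}\bar\pi_i\ \ge\ \sum_{i\in I_x}\bar\pi_i^J\ \gtrsim\ \frac{s_x}N\sum_{i\in I_x}\frac{t_i+\delta}{D_i^2}. \tag{4.5}$$
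The first inequality is (4.2) with $v=\mathbf 1_{I_x}$. For the second we work with the rows in $J$ and drop the superscript.

By (4.3) and (4.4), the last expression in (4.5) is at most $s_x/\mu$. So we may assume that $\mu\sum_{I_x}\bar\pi_i\le s_x/2$. For $i\in I_x$, the identity $\sum_{j>k}\pi_j=\sum_{l\le k}\bar\pi_l$ then gives
$$\sum_{l>i}t_l\bar\pi_l\ge s_x-\mu\sum_{l\le i}\bar\pi_l\ge s_x/2.$$
For $l\in J$ with $l>i$, we have $t_i-t_l\le3D_i$ and $\gamma_l\le2\gamma_i$. Keeping only these terms in Lemma 4.5, and using (4.4), we obtain
$$\frac{t_is_x}{6D_i}-\frac{N\delta}{\sigma}t_i\bar\pi_i\le N\,\mathbb E\big[(t_i-\theta_{\min})(I-P)_{ii}\big], \tag{4.6}$$
where $\theta_{\min}$ is the least eigenvalue of $\widehat\Sigma_J$.

If $D_i\ge\mu$, the right side is at most $Nt_i\bar\pi_i$, and $t_i+\delta\le2D_i$.

If $D_i<\mu$, then $t_i+\delta\le2t_i$ and $\sigma^2\le4t_is_x$. Lemma 4.4 gives $\theta_{\min}\ge\mu-3x-\Delta$, so the right side is at most
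$$N(4+A)D_i\bar\pi_i+\frac{C\sigma^2}{AD_i}.$$
For a large absolute $A$, the last term is absorbed into the first term of (4.6).

In both cases, (4.4) yields
$$\frac{t_is_x}{D_i}\lesssim\frac{Nt_iD_i}{t_i+\delta}\,\bar\pi_i,$$
which proves (4.5). Integrating over $x$, and keeping $x\in[\gamma_i/2,\gamma_i)$ on the right, gives
$$\sum_{i\le k}\gamma_i\bar\pi_i\gtrsim\frac1N\sum_{\substack{i\le k<j\\ \gamma_j\le\gamma_i}}\frac{\gamma_i(t_i+\delta)t_j}{D_i^2}.$$
Up to a constant, this dominates the corresponding terms of $\mathscr B$.

**Terms with $\gamma_i\le\gamma_j$.** Fix $0<x\le\mu/2$, and now put
$$I_x=\{j>k:\gamma_j>x\},\qquad J=\{i\le k:\gamma_i\le4x\}\cup\{k+1,\dots,n\}.$$
Let $k_x$ be the number of $i\le k$ in $J$. We claim that
$$\sum_{j\in I_x}\pi_j\ \ge\ \sum_{j\in I_x}\pi_j^J\ \gtrsim\ \frac{k_x\sigma}N\sum_{j\in I_x}\frac{t_j}{D_j^2}. \tag{4.7}$$
The first inequality is (4.2) with $v=-\mathbf 1_{I_x}$, and again we work within $J$.

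The last expression is at most $k_x$, so we may assume that $k_x\ge1$ and $\sum_{I_x}\pi_j\le k_x/2$. For $j\in I_x$ we then have
$$\sum_{l<j}t_l\pi_l\ge\frac\mu2\sum_{l\in J\setminus I_x}\pi_l\ge\frac{\mu k_x}4.$$
For $l\in J$ with $l<j$, we have $t_l-t_j\le5\gamma_j\le5\mu D_j/\sigma$ and $\gamma_l\le4\gamma_j$. Lemma 4.5 and (4.4) give
$$\frac{k_x\sigma t_j}{20D_j}-N\delta\pi_j\le N\,\mathbb E\big((\widehat\Sigma_J-t_j)P\big)_{jj}. \tag{4.8}$$

By Lemma 4.4, $\|\widehat\Sigma_J\|\le\mu+6x+\Delta$. With $a=\mu+(6+A)D_j\ge\sigma$, it follows that
$$(\widehat\Sigma_J-t_j)P\preceq(a-t_j)P+\sigma^{-1}(\Delta-AD_j)_+\widehat\Sigma_J.$$
Since $\|\widehat\Sigma_{jj}\|_{L^2}\lesssim t_j$, the right side of (4.8) is at most
$$N(7+A)D_j\pi_j+\frac{C\sigma t_j}{AD_j}.$$
A large absolute $A$ now proves (4.7). Integrating over $x$, and keeping $x\in[\gamma_j/4,\gamma_j/2]$ on the right, gives
$$\sum_{j>k}\gamma_j\pi_j\gtrsim\frac1N\sum_{\substack{i\le k<j\\ \gamma_i\le\gamma_j}}\frac{\gamma_j\sigma t_j}{D_j^2}.$$
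For these pairs $t_i+\delta\le2\sigma$. Hence $e_k\gtrsim\mathscr B$. $\square$

### 4.4 Proof of the upper bound

Call $l$ *near* if $\gamma_l\le\delta$, and *far* otherwise. The near indices are those with $k'<l\le k''$, for some $k'\le k<k''$. We take $C_0\ge360$ and distinguish two regimes.

In the *fine regime* $\delta\le\mu/5$, equation (4.3) gives $k''-k'\le N/10$. Hence $k''\le N/4$.

In the *coarse regime* $\delta>\mu/5$, we have $\sum_{i\le k}t_i/D_i\le5k\le N\delta/(2\sigma)$. Hence
$$\sum_{j>k}\frac{t_j}{D_j}\ge\frac{N\delta}{2\sigma},\qquad \tau_k\ge\frac{N\delta}{12}\ge6\mu. \tag{4.9}$$

**Lemma 4.6.** *Let $k'\le h\le k''$ in the fine regime, or $h=k'$ in the coarse regime. Then*
$$e_h\lesssim\mathscr A_h:=\frac1N\sum_{i\le h<j}\frac{(t_i+\delta)t_j}{\gamma_i+\gamma_j+\delta}.$$

*Proof.* The cases $h=0$ and $h=n$ are trivial. Write $P=P_h$ and $Q=I-P$, and split all matrices into blocks after the first $h$ coordinates. Put
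$$Y=\sum_{i\le h}D_iQ_{ii}+\sum_{j>h}D_jP_{jj},\qquad Z=\operatorname{tr}Q_{11}=\operatorname{tr}P_{22},\qquad V=\sum_{i\le h<j}\frac{|\widehat\Sigma_{ij}|^2}{D_i+D_j}.$$
Then $e_h\le\mathbb EY$ and $\|V\|_{L^2}\lesssim\mathscr A_h$. Since $P$ is a projection, $\sum_{i\le h<j}(D_i+D_j)|P_{ij}|^2\le Y$. So the inequality $\operatorname{tr}\widehat\Sigma P\ge\operatorname{tr}\widehat\Sigma_{11}$ implies
$$\operatorname{tr}\widehat\Sigma_{11}Q_{11}-\operatorname{tr}\widehat\Sigma_{22}P_{22}\le2\sqrt{VY}. \tag{4.10}$$

Let $\alpha$ be the largest number in $(0,1]$ with $\widehat\Sigma_{11}\succeq\alpha\Sigma_{11}$. A real standard Gaussian matrix with $N$ columns and at most $N/2$ rows has least singular value below $\varepsilon\sqrt N$ with probability at most $(2e\varepsilon)^{N/2}$ [14, Proposition A.3]. Since $2h\le N/2$, this gives $\mathbb E\alpha^{-12}\lesssim1$ for both values of $\beta$.

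We have $t_i-\mu\ge\gamma_i-2\delta$ for $i\le h$, and $\mu-t_j\ge\gamma_j-2\delta$ for $j>h$. Lemma 4.4 therefore gives
$$\widehat\Sigma_{11}-\mu\succeq\operatorname{diag}(\tfrac\alpha2D_i-4\Delta),\qquad \mu-\widehat\Sigma_{22}\succeq\operatorname{diag}(\tfrac12D_j-4\Delta).$$
When $\Delta\ge\mu$, the first of these comes from the definition of $\alpha$. Inserting both in (4.10), we get
$$Y\le16\alpha^{-2}V+\Delta'Z,\qquad \Delta'=32\Delta/\alpha. \tag{4.11}$$
Moreover, $\gamma_i+\gamma_j+\delta\le D_iD_j/\delta$, so
$$\mathscr A_h\ge\frac{\delta F}N\sum_{i\le h}\frac{t_i+\delta}{D_i},\qquad F=\sum_{j>h}\frac{t_j}{D_j}. \tag{4.12}$$

Suppose first that $F\ge N\delta/(2\sigma)$. Since $t_i+\delta\ge\sigma/2$, (4.12) gives $\sum_{i\le h}D_i^{-1}\le4\mathscr A_h/\delta^2$. The inequality $2\Delta'\le D_i+\Delta'^2/D_i$ then yields
$$\Delta'Z\le Y/2+C(\Delta'/\delta)^2\mathscr A_h. \tag{4.13}$$

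Suppose next that $F<N\delta/(2\sigma)$. By (4.9) we are in the fine regime, and (4.3) and (4.12) give $F\le2\sigma\mathscr A_h/\delta^2$. There are two possibilities.

- If $\Delta'\le\mu/4$, then $\Delta'\le D_j/2+\Delta'^2t_j/(\mu D_j)$ for all $j>h$. To see this, consider $t_j<\mu/2$ and $t_j\ge\mu/2$ separately. So (4.13) holds again.
- If $\Delta'>\mu/4$, then $\tau_h\le\sigma F\lesssim(\Delta'/\delta)^2\mathscr A_h$. Also, $D_i$ and $D_j$ are $O(t_i)$ for $i\le h<j$, so $Y\lesssim\alpha^{-1}\operatorname{tr}\widehat\Sigma_{11}Q_{11}$. By (4.10), $Y\lesssim\alpha^{-2}V+\alpha^{-1}\operatorname{tr}\widehat\Sigma_{22}$.

Together with (4.11), this shows that in all cases
$$Y\lesssim\alpha^{-3}\Big[V+\Big(1+\frac{\operatorname{tr}\widehat\Sigma_{22}}{\tau_h}\Big)\frac{\Delta^2}{\delta^2}\,\mathscr A_h\Big].$$
We conclude by Hölder's inequality, Lemma 4.4 c) and the bound $\|\operatorname{tr}\widehat\Sigma_{22}\|_{L^4}\lesssim\tau_h$. $\square$

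**The fine regime.** Put $a=k-k'$, $b=k''-k$, and
$$E_0=\frac{\mu^2}{N\delta},\qquad E_1=\frac\mu N\sum_{i\le k'}\frac{t_i}{D_i},\qquad E_2=\frac\mu N\sum_{j>k''}\frac{t_j}{D_j},\qquad G=\sum_{k'<i\le k<j\le k''}(t_i-t_j).$$
Let $E_{12}$ be the part of $\mathscr A_k$ in which both indices are far. Near indices satisfy $t_l\asymp\mu$ and $D_l\asymp\delta$. Therefore, for $k'\le h\le k''$,
$$\mathscr A_h\asymp E_{12}+(k''-h)E_1+(h-k')E_2+(h-k')(k''-h)E_0,$$
$$\mathscr B\asymp E_{12}+bE_1+aE_2+E_0G/\delta,$$
$$\delta\asymp E_1+E_2+(a+b)E_0.$$
The last relation is (4.3).

If $(a+b)E_0\le E_1+E_2$, then $abE_0\le bE_1+aE_2$. Thus $e_k\lesssim\mathscr A_k\lesssim\mathscr B$.

Otherwise $1/(a+b)\lesssim E_0/\delta$. The convexity in Lemma 4.2, followed by Lemma 4.6, gives
$$e_k\le\frac{b\,e_{k'}+a\,e_{k''}+G}{a+b}\lesssim\mathscr B.$$

**The coarse regime.** Put $\bar\gamma=\tau_k^{-1}\sum_{j>k}\gamma_jt_j\le5\delta$. For $i\le k<j$ we have $t_i-t_j+\delta\le t_i+\delta\le6D_i$. With (4.9), this gives
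$$\mathscr B\gtrsim\sum_{i\le k}\frac{\delta(\gamma_i+\bar\gamma)}{D_i}\gtrsim\sum_{i\le k}\min(\gamma_i,\delta)+k\bar\gamma. \tag{4.14}$$

Lemma 4.6 and (4.4) show that $e_{k'}\lesssim k'\tau_{k'}/N\lesssim k'\delta$. Using $P_{k'}\preceq P_k$, and (4.1) with $h=k'$ and $x=\sigma$, we obtain
$$\sum_{i\le k}\gamma_i\bar\pi_i\le\sum_{i\le k}\min(\gamma_i,\delta)+e_{k'}\lesssim\mathscr B.$$

For the other half of $e_k$, let $P'$ project onto the span of the first $k$ columns of $X$. By (4.2) with the full segment,
$$\sum_{j>k}\gamma_j\pi_j\le\sum_{j>k}\gamma_j\,\mathbb EP'_{jj}.$$
Write the rows of those $k$ columns as $\sqrt{t_l}\,\xi_l^*$. Then
$$\mathbb EP'_{jj}=t_j\,\mathbb E\,\xi_j^*\Big(\sum_lt_l\xi_l\xi_l^*\Big)^{-1}\xi_j\le t_j\,\mathbb E\operatorname{tr}\Big(\sum_{l\ne j}\min(t_l,\mu)\,\xi_l\xi_l^*\Big)^{-1}.$$
The last expectation is a convex, symmetric, decreasing function of the weights. These lie in $[0,\mu]$ and add up to at least $(k+s)\mu$, where $s=\lfloor\tau_k/\mu\rfloor-1$. So it is at most its value when $k+s$ weights equal $\mu$ and the others vanish. By the formula for the mean of an inverse Wishart matrix, and by (4.9), that value is at most
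$$\frac k{\mu(s-1)}\le\frac{2k}{\tau_k}.$$
Thus $\sum_{j>k}\gamma_j\pi_j\le2k\bar\gamma$, and (4.14) completes the proof of Theorem 4.3. $\square$

## 5. Solution to the learning problem

Let $W_\nu$ be spanned by the first $w_\nu\kappa$ eigenvectors of $\widehat\Sigma_\nu$, or by all of them if there are fewer. Let $\Phi$ be the corresponding generators from Theorem 3.2.

Denote by $t_{\nu,1}\ge t_{\nu,2}\ge\cdots$ the eigenvalues of $\Sigma_\nu$. For an invariant Gaussian law and a fiber with $\dim H_\nu>w_\nu\kappa$, let $\delta_\nu$ solve (4.3) with $k=w_\nu\kappa$ and $N=w_\nu m$.

**Theorem 5.1.** *Let $p,q$ be odd and $1\le\kappa\le m$.*

*i) For every dataset, $\Phi$ minimizes (2.1), and its translates and rotates form a Parseval frame of $S(\Phi)$.*

*In the remaining statements, the dataset consists of $m$ independent copies of $f$.*

*ii) Let $\mathcal G$ be the class of all real, or of all circular, invariant Gaussian laws with given eigenvalues $t_{\nu,l}$. Then $\mathbb E\mathscr R(\Phi)$ is constant on $\mathcal G$, and every learning rule $\Psi$ satisfies*
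$$\sup_{\mathcal G}\mathbb E\mathscr R(\Psi)\ \ge\ \mathbb E\mathscr R(\Phi).$$

*iii) For every invariant Gaussian law and $m\ge C_0\kappa$,*
$$\mathbb E\mathscr R(\Phi)-\mathscr R^*\ \asymp\ \frac1m\sum_\nu\ \sum_{i\le w_\nu\kappa<j}\frac{(t_{\nu,i}-t_{\nu,j})(t_{\nu,i}+\delta_\nu)\,t_{\nu,j}}{(t_{\nu,i}-t_{\nu,j}+\delta_\nu)^2}. \tag{5.1}$$

*iv) Suppose that $\mathbb E|\langle f,u\rangle|^4\le K(\mathbb E|\langle f,u\rangle|^2)^2<\infty$ for all $u$, where $K\ge1$. The law need not be Gaussian or invariant. If $m\ge C_0K\kappa$, then*
$$\mathbb E\mathscr R(\Phi)\le\Big(1+C\sqrt{K\kappa/m}\Big)\mathscr R^*+2e^{-cm/K}\,\mathbb E\|f\|^2.$$

Part i) is the main theorem of [1], corrected as in Remark 3.3.

*Proof.* Part i) follows from Theorem 3.2 and Ky Fan's principle. By the same argument and (3.1),
$$\mathscr R^*=\sum_\nu w_\nu\sum_{j>w_\nu\kappa}t_{\nu,j}.$$
Part iii) now follows by summing Theorem 4.3 over the fibers, using Lemma 3.4.

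For ii), the risk of $\Phi$ is constant because principal subspaces are unitarily equivariant. Draw a law in $\mathcal G$ by conjugating each $\Sigma_\nu$ with an independent Haar matrix, orthogonal or unitary according to the fiber. For real images, use conjugate matrices in the fibers $\pm\mathrm i$.

From the point of view of one fiber, the others supply only independent randomness or a copy of its own data. Apply (4.2) with the full segment and $v=(t_{\nu,l})_l$, enlarging the subspace chosen by $\Psi$ if its dimension is too small. This shows that the average error of $\Psi$ in each fiber is at least that of $\Phi$. Summing over $\nu$ proves ii).

For iv), fix a fiber with $\dim H_\nu>k=w_\nu\kappa$, drop its index, and diagonalize $\Sigma$. Let $P$ project onto the first $h=\min(k,\operatorname{rank}\Sigma)$ eigenvectors of $\widehat\Sigma$, and put $\tau=\tau_h=\tau_k$. It suffices to bound
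$$y=\operatorname{tr}\Sigma(I-P)-\tau.$$

By Minkowski's inequality, the matrix $A=A_\nu$ satisfies $\mathbb E(u^*Au)^2\le K(u^*\Sigma u)^2$ for all $u$. Use blocks as in Lemma 4.6, and let $\eta\ge0$ be the least number with $\widehat\Sigma_{11}\succeq(1-\eta)\Sigma_{11}$. For averages of independent positive semidefinite matrices with this moment bound, Oliveira's theorem [15] states that
$$\operatorname{Prob}\Big(\eta>C\sqrt{K(h+z)/m}\Big)\le2e^{-z},\qquad z>0.$$
Here we view Hermitian matrices as real ones of twice the size. It follows that $\mathbb E\eta\lesssim\sqrt{Kk/m}$ and $\operatorname{Prob}(\eta>1/2)\le2e^{-cm/K}$.

With Frobenius norms, set
$$a=\sqrt k\,\|\widehat\Sigma_{22}-\Sigma_{22}\|_F,\qquad b=\|\Sigma_{11}^{-1/2}\widehat\Sigma_{12}\|_F.$$
Since $\mathbb E|A_{lj}|^2\le\mathbb E[A_{ll}A_{jj}]\le Kt_lt_j$, we have $\mathbb Ea^2\le Kk\tau^2/m$ and $\mathbb Eb^2\le Kk\tau/m$.

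The inequalities $\operatorname{tr}\widehat\Sigma P\ge\operatorname{tr}\widehat\Sigma_{11}$ and $P_{12}P_{21}\preceq(I-P)_{11}$ give
$$y\le\eta(\tau+y)+a+2b\sqrt{\tau+y}.$$
When $\eta\le1/2$, this implies $y\le4(\eta\tau+a+2b\sqrt\tau+4b^2)$. Otherwise we use $y\le\operatorname{tr}\Sigma$. Taking expectations and summing with the weights $w_\nu$ proves iv). $\square$

**Remark 5.2.** Ignoring the last image is a learning rule with constant risk on $\mathcal G$. By ii), for invariant Gaussian laws and $m\ge\kappa$, adding an image never increases $\mathbb E\mathscr R(\Phi)$.

**Remark 5.3.** For circular laws, parts i)–iii) hold with the same constants for every finite-dimensional unitary representation of a finite group. The fibers are the multiplicity spaces, and the weights are the dimensions of the irreducible representations. Schur's orthogonality relations give Theorem 3.2 and Lemma 3.4.

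Table 1 summarizes the construction. It needs neither the eigenvalues $t_{\nu,l}$ nor the numbers $\delta_\nu$.

```text
1  for each fiber ν in Ω₀ ∪ {1, i, −1, −i}
2      form the matrix with columns 𝒯[f](ν)^g, for f in the dataset and g < w_ν
3      take its first w_ν κ left singular vectors in H_ν, padded with zeros
4      multiply them by √w_ν / (2p)
5      store them as 𝒯[φ_j](ν)^g, for j ≤ κ and g < w_ν
6  end
7  invert 𝒯 to obtain φ_1, …, φ_κ
```
*Table 1: Computation of the generators of Theorem 5.1.*

## 6. Examples

**The worst case.** Let $4\kappa<q^2$ and $m\ge C_0\kappa$. Taking the infimum over all learning rules and the supremum over all invariant Gaussian laws, we have
$$\inf_\Psi\,\sup\ \frac{\mathbb E\mathscr R(\Psi)-\mathscr R^*}{\mathscr R^*}\ \asymp\ \sqrt{\frac\kappa m}, \tag{6.1}$$
uniformly in $p$ and $q$. By Theorem 5.1 ii), the infimum is attained by $\Phi$, so it suffices to estimate $\mathscr B$.

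In each fiber put $\eta=\sqrt{k/N}=\sqrt{\kappa/m}$. The sum $\sum_{i\le k}t_i/D_i$ is at most $k\sigma/\delta$ and at most $N\delta/\sigma$, hence at most $\sqrt{kN}$. Therefore
$$\mathscr B\le\frac{\tau_k}N\sum_{i\le k}\frac{t_i+\delta}{D_i}\le2\eta\,\tau_k.$$
For the converse, take $t_1=\dots=t_k=1+\eta$ and $t_{k+1}=1$, and let the remaining eigenvalues add up to at most $1$. Then (4.3) gives $\delta\le5\eta$, so $\mathscr B\ge\eta/36\ge\eta\tau_k/72$. Make this choice in every fiber with $\dim H_\nu>w_\nu\kappa$. The fiber $\zeta=1$ is one of them, since its dimension is $(q^2+3)/4$. This proves (6.1).

**Separated spectra.** If the spectrum is fixed and $t_k>t_{k+1}$, then $\delta\to0$ as $N\to\infty$, and
$$N\mathscr B\to\sum_{i\le k<j}\frac{t_it_j}{t_i-t_j}.$$
This is the classical asymptotic expression for principal components (see [8]).

**A closing gap.** Let $t_1=\dots=t_k=1+\eta$ with $0\le\eta\le1$, let all other eigenvalues equal $1$, and assume that $N\ge\max(n,C_0k)$. Then (4.3) gives $\eta+\delta\asymp\eta+\sqrt{n/N}$, so
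$$e_k\asymp\frac{k(n-k)\,\eta}{n+N\eta^2}.$$
The excess vanishes when the gap closes, and it reaches its largest order at $\eta\asymp\sqrt{n/N}$.
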